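# A Sampling-only Method for Optimal LLM Text Attribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auditors often have to decide which large language model (LLM) wrote a text when the candidate models return samples but hide their token probabilities. We determine what this restriction costs. Consider $M$ arbitrary autoregressive models on $K$ tokens and one text of length $N$. We prove that $\Theta(MKN^2/\log(\rho M))$ next-token samples, in expectation, are necessary and sufficient to come within a factor $\rho\ge2$ of the error of the best test that knows the models, provided $N\gtrsim\log(\rho M)$. The guarantee is multiplicative, so it remains informative when that error is exponentially small or zero. It needs no separation between the models and no lower bound on token probabilities. In particular, using $m\gtrsim K$ samples per token and model costs $\Theta(K/m)$ in the error exponent in the worst case. One of our tools is a rejection sampler that draws the author exactly from its posterior distribution. It also applies to classes of unknown sources, to co-written text, and to edited text.

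## 1. Introduction

Universities, publishers, and firms increasingly restrict which LLMs may be used. Enforcing such a rule means deciding, from one document, whether an approved or a prohibited model wrote it. An auditor who can read each candidate's next-token probabilities (white-box access) can run the likelihood-ratio test, which is optimal. Some commercial models return only sampled tokens (black-box access). We ask how much accuracy the auditor then loses, and how many samples recover it.

Radvand, Duenyas, and Tewari (2025), hereafter RDT, proved exponential error bounds for models whose predictions depend on the entire history. They assume that every positive token probability is at least $\epsilon$ and that the average Kullback–Leibler (KL) divergence along the text is almost surely at least $\epsilon_1$. Their black-box test estimates each next-token distribution. Its guarantee (their Appendix A) adds $M\delta$ to the error and requires at least
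$$128\,\epsilon_1^{-2}\max\{\epsilon^{-2},\,K^2\log^2K\}\log(2N/\delta)\tag{1}$$
samples per token and model.

**What remains open?** An auditor without token probabilities cannot verify $\epsilon$ or $\epsilon_1$. The resulting error bound can also be exponentially larger than the error of the best white-box test, and there is no matching lower bound on the number of samples. Recent methods for additive approximation do not resolve this. Their cost is polynomial in the inverse accuracy, while attribution errors can be as small as $e^{-\Omega(N)}$.

The one-token case suggests a different approach.

**Example 1 (one token).** Two equally likely models give the observed token probabilities $p$ and $q$. Query a randomly chosen model, and repeat until the observed token appears. The first model produces the match with probability $p/(p+q)$, which is its posterior probability. The expected number of queries is $2/(p+q)$, and its average over the observed token is at most $K$. Rare tokens are expensive to match, but they are rarely observed. Matching a whole text in this way (Rubin 1984) can cost $K^N$ queries.

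**Main contributions.** We obtain the accuracy of Example 1 at polynomial cost and determine the best possible cost.

*The price of black-box access.* The number of samples needed to guarantee at most $\rho$ times the optimal white-box error, for every family of models, is
$$\Theta\!\left(\frac{MKN^2}{\log(\rho M)}\right),$$
with absolute constants (Theorem 3). The lower bound allows adaptive queries at arbitrary prefixes.

*Posterior sampling without probabilities.* One algorithm draws the author exactly from the posterior with $O(MKN^2/\log M)$ samples. A second uses $O(kK)$ samples per token and model and loses $O(1/k)$ in the error exponent (Theorem 1).

*Unknown sources, co-writing, and edits.* The exact sampler matches white-box detection, within a factor of four, against any class of sources defined by a known envelope. It also samples the hidden history of any known writing process that calls the models (Propositions 2 and 3).

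Section 2 discusses related work and Section 3 defines the problem. Section 4 presents the samplers, Section 5 the tests, and Section 6 the lower bound. Section 7 concludes. The proofs are in Appendices A–C.

## 2. Literature review

**Zero-shot detection.** DetectGPT (Mitchell et al. 2023) and Binoculars (Hans et al. 2024) score a text using token probabilities. Li, Chakraborty, and Tewari (2026) characterize detectability under contamination for known classes of Markov sources. RDT is the closest work, and we adopt its attribution problem and its access model.

**Sampling access to autoregressive models.** For binary strings, Adar (2025) simulates probability queries within KL divergence $\eta^2$ using $O(N^2/\eta^2)$ samples each, and proves a matching lower bound for estimating probabilities. Price et al. (2026) estimate total variation distance to additive error $\eta$ with $\widetilde O(KN^2/\eta^2)$ samples. For two models, we reach zero simulation error in the posterior at the cost these bounds give for constant $\eta$.

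**Likelihood-free testing.** Gutman (1989) and Gerber and Polyanskiy (2024) study classification from training samples for Markov or i.i.d. sources. In our problem no context occurs twice in the text. Our lower bound places a perturbation of the kind used by Paninski (2008) at every prefix. For two tokens it is close to Adar's construction and to the coin problem of Lee and Valiant (2021).

**Exact simulation.** Our exact sampler is a Bernoulli factory (Keane and O'Brien 1994). Factories are known for exponential weights (Dughmi et al. 2017), rational functions (Morina et al. 2022), polytopes (Paes Leme and Niazadeh 2026), and weighted paths (Blanchet, Jin, and Liu 2026). The closest construction is that of Stumpf-Fétizon and Gonçalves (2025), who choose between two outcomes with product odds by divide and conquer. Ours handles arbitrarily many outcomes, and its cost bound requires no regularity of the models. Its acceptance rule was suggested by the interruptible sampler of Fill (1998) and by pseudo-marginal methods (Andrieu and Roberts 2009). Our second algorithm builds on inverse binomial sampling (Haldane 1945; van Opheusden, Acerbi, and Ma 2020).

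## 3. Problem Setup and Notation

**Text generation.** The prompt is fixed, and the vocabulary $\mathcal X$ has $K\ge2$ tokens. There are $M\ge2$ models. Model $j$ has an arbitrary next-token distribution $p^j(\cdot\mid u)$ at each prefix $u$. It produces $y\in\mathcal X^N$ with probability
$$P^j(y)=\prod_{n=1}^Np^j(y_n\mid y_{<n}).$$
The auditor chooses weights $\pi_j>0$ with sum one. Put $w_j(y)=\pi_jP^j(y)$ and $\mu(y)=\sum_jw_j(y)$. The *posterior* gives model $j$ probability $w_j(y)/\mu(y)$. Logarithms are natural.

**White-box and black-box access.** A white-box test knows every $p^j$. A black-box test knows the problem parameters and the text, and makes adaptive *queries*. A query $(j,u)$ returns an independent draw from $p^j(\cdot\mid u)$. A query at $y_{<n}$ is a *hit* if it returns $y_n$.

**Hypotheses.** The models are divided into a prohibited set $\mathcal A$ and an approved set $\mathcal B$. Let $J\sim\pi$ and $Y\sim P^J$. The *risk* $R$ of a test is the probability that it names the set not containing $J$. Its *cost* $Q$ is its expected number of queries. The smallest white-box risk is
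$$R^*=\sum_y\min\{w_{\mathcal A}(y),w_{\mathcal B}(y)\},\qquad w_{\mathcal A}=\sum_{j\in\mathcal A}w_j,\quad w_{\mathcal B}=\sum_{j\in\mathcal B}w_j.$$
A black-box test is *$\rho$-competitive* if $R\le\rho R^*$ for every family of models. With uniform weights, the Type I or Type II error under each individual model is at most $MR$.

**Remark 1.** A fixed bound on the number of queries is incompatible with competitiveness. Suppose two models have disjoint supports and one of them emits an extremely rare token. Then $R^*=0$, but a bounded number of queries may not reveal which model owns that token. An auditor who needs a cap can abstain after $Q/\delta$ queries. This creates no additional errors, and it happens with probability at most $\delta$.

## 4. Posterior sampling

Substituting observed frequencies into Bayes' rule gives a biased answer because the normalizing constant is random. We remove the bias by evaluating the normalizer with the chosen explanation's own hits left out.

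Let $I$ be a finite set of *cells* with unknown probabilities $p_i$. Each of finitely many *explanations* $z$ has a known coefficient $a_z>0$ and a known set $I_z\subseteq I$, with indicator vector $e_z$. Given rates $m_i>0$, define, for $c\in\mathbb Z_{\ge0}^I$,
$$w_z=a_z\prod_{i\in I_z}p_i,\qquad \widehat w_z(c)=a_z\prod_{i\in I_z}\frac{c_i}{m_i},\qquad \widehat W(c)=\sum_z\widehat w_z(c).$$

**Lemma 1 (leave-one-out rejection).** Let $D$ be a known function with $D(c)\ge\widehat W(c+e_z)$ for all $c$ and $z$. Let $C_i\sim\mathrm{Poisson}(m_ip_i)$ be independent. Consider the round that returns $z$ with probability
$$\frac{\widehat w_z(C)}{D(C-e_z)},\tag{2}$$
read as zero when $\widehat w_z(C)=0$, and otherwise fails. The round is well defined, and
$$\mathbb P(\text{return }z)=w_z\,\mathbb E[1/D(C)].\tag{3}$$

*Proof.* See Appendix A.2.

The last factor in (3) does not depend on $z$. A successful round therefore returns $z$ with probability exactly proportional to $w_z$, whatever the rates.

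For attribution, the explanations are the models, with $a_j=\pi_j$. Model $j$ owns the cells $(j,1),\dots,(j,N)$, and cell $(j,n)$ has probability $p^j(y_n\mid y_{<n})$. To *sample model $j$ at rate $m$*, make an independent $\mathrm{Poisson}(m)$ number of queries in each of its cells and count the hits. At that rate, put
$$U_j(c)=\widehat w_j(c+e_j)=\pi_j\prod_{n=1}^N\frac{c_{jn}+1}{m}.$$

**Algorithm 1 (exact sampler).** Set $m_0=10KN/\log M$, $m_1=KN$, and $r=\lceil\sqrt M\rceil$. Repeat the following attempt independently until it succeeds.

1. Sample every model at rate $m_0$. Shortlist the $r$ models with the largest $U_j$.
2. With fresh queries, sample the shortlisted models at rate $m_1$ and the others at rate $m_0$.
3. Run the round of Lemma 1 on the new counts, with $D(c)=\widehat W(c)+\max_jU_j(c)$.

The second algorithm gives up exactness to obtain a cost linear in $N$. It waits for a fixed number of hits in each cell. A wrong model may never produce a hit, so the stopping rule is essential.

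**Algorithm 2 (race).** Fix an integer $k\ge2$ and put $\lambda=e^{N/(k-1)}$. Let $t_{jn}$ count the queries made so far in cell $(j,n)$.

- A cell *closes* at its $k$th hit. A model is *complete* when all its cells are closed.
- The *score* of model $j$ is $s_j=\pi_j^{-1}\prod_nt_{jn}$. Let $b$ be the least score of a complete model, or $\infty$ if there is none.
- An incomplete model is a *contender* if $\lambda s_j<b$.
- To *advance* a model, query its open cell with the least $t_{jn}$, breaking ties by position.

While a contender exists, advance one contender, and then advance the next incomplete model (if any) in a fixed cyclic order. When no contender remains, return a complete model with score $b$.

**Theorem 1.** The following hold for all models and all weights.

(a) For every $y$ with $\mu(y)>0$, Algorithm 1 returns $j$ with probability exactly $w_j(y)/\mu(y)$. Its cost is at most $104\,MKN^2/\log M$.

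(b) For every $y$ with $\mu(y)>0$, Algorithm 2 returns $j$ with probability at most $Me^{2N/(k-1)}\,w_j(y)/\mu(y)$. Its cost is at most $18\,kKMN$.

*Proof.* See Appendices A.3 and A.4.

**Remark 2.** The proofs allow a smaller $K$ under truncated decoding. In (a), $K$ need only bound the size of the union of the models' supports at each prefix. In (b), it need only bound the size of each individual support.

## 5. Statistical tests

### 5.1. Attribution among multiple LLMs

Our test runs either algorithm and names the set containing the returned model.

**Proposition 1.**

(a) With Algorithm 1, $R\le2R^*$. A majority vote over $n\ge3$ independent runs, with $n$ odd, has $R\le(1+3/\sqrt{n-2})R^*$.

(b) With Algorithm 2, $R\le2Me^{2N/(k-1)}R^*$. Hence, for every $m\ge36K$, there is a test with $Q\le mMN$ and
$$R\le2M\exp(108\,KN/m)\,R^*.\tag{4}$$

*Proof.* See Appendix B.1.

For fixed $M$, the error exponent $-N^{-1}\log R$ therefore approaches the optimal white-box exponent whenever $N\to\infty$ and $m/K\to\infty$, however slowly.

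**Managerial implications.** The auditor can set a sampling budget without estimating how different the models are. With $k=21$, the loss in the exponent is at most $0.1+N^{-1}\log(2M)$, at an average of at most $378K$ samples per token and model. This is $7{,}560$ samples under top-20 decoding. For an untruncated vocabulary with $K=10^5$ it is below $4\times10^7$, whereas (1) exceeds $10^{14}$ at $\epsilon_1=1$.

### 5.2. Model $A$ or an unknown source?

Suppose now that only one model $A$ can be queried. Under the null hypothesis, the text comes from an unknown source $B$, possibly a human. We assume only that $P^B(y)\le v(y)$ for all $y$, where $v$ is a known positive function with $\sum_yv(y)\ge1$.

For example, $v\equiv e^{-\eta N}$ covers all sources with min-entropy at least $\eta N$. The choice $v=c^NP^{\rm ref}$ covers all sources whose next-token probabilities are at most $c$ times those of an open-weight reference model.

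Let $\alpha$ be the largest probability, over these sources, of attributing the text to $A$. Let $\beta$ be the probability of missing a text written by $A$.

**Proposition 2.** For every $t\ge1$ there is a black-box test such that, for every model $A$,
$$\alpha\le1/t,\qquad t\alpha+\beta\le4\inf\,(t\alpha'+\beta').$$
The infimum is over the errors $(\alpha',\beta')$ of all white-box tests. The expected number of queries is at most $(1+e)KN^2$, both under $A$ and under every null source.

*Proof.* See Appendix B.2.

### 5.3. Co-written and edited text

A *writing process* is a known randomized procedure with finitely many possible executions. It makes at most $L$ adaptive queries to the models and then outputs a text. An *execution* records its internal choices and the answers it receives. The $\ell$th query to the same pair $(j,u)$ takes place at the *site* $(j,u,\ell)$. Let $T$ bound, for each text, the total number of distinct sites used by executions that output that text.

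**Proposition 3.** For every writing process, a black-box algorithm samples the execution exactly from its conditional distribution given the text. Averaged over the text, it makes at most $e\,TKL$ queries. Any binary question about the execution can therefore be answered with at most twice the optimal white-box error probability.

*Proof.* See Appendix B.3.

Suppose, for instance, that a known random rule chooses which model writes each token. Then $T=MN$ and $L=N$. An exact posterior draw from the $M^N$ possible authorship sequences costs at most $eMKN^2$ queries.

The proposition also covers edits whose distribution is unknown. Let $\mathcal E$ be a known set of $V$ maps on texts. An adversary sees the models, the author, and the original text, and applies a map of its choice. Let $R^*_{\rm adv}$ be the least worst-case risk of a white-box test. Let $V'$ bound the number of originals compatible with one edited text.

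**Corollary 1.** There is a black-box test that, against every adversary, has risk at most $2VR^*_{\rm adv}$ and cost at most $eVV'MKN^2$.

*Proof.* See Appendix B.3.

For at most $r\le N$ insertions, deletions, and substitutions, $V$ and $V'$ are $(NK)^{O(r)}$. The test then has the optimal white-box error exponent if $r\log(NK)=o(N)$. Its cost is polynomial for fixed $r$.

## 6. Lower Bounds

We now show that the trade-off in Proposition 1 cannot be improved beyond constants. Take $\mathcal B=\{1\}$ and $\mathcal A=\{2,\dots,M\}$, with $\pi_1=1/2$ and equal weights on $\mathcal A$.

**Theorem 2.** For every $\gamma\in(0,1/2]$ there is a finite collection of model families, each satisfying
$$R^*\le\tfrac12\sqrt M\,e^{-N\gamma^2/8},$$
on which the average risk $\bar R$ and average cost $\bar Q$ of every black-box test satisfy
$$\bar R\ge\tfrac14\exp\!\left(-\frac{24\gamma^4\bar Q}{MK}\right).$$

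*Proof.* See Appendix C.1.

These families satisfy the assumptions of RDT, with $\epsilon=1/(2K)$ and $\epsilon_1=\gamma^2/2$ between the two sets.

Suppose a test always has $Q\le mMN$, where $m\ge K$. Taking $\gamma^2=K/(384m)$ gives a family on which
$$R\ge\frac1{2\sqrt M}\exp\!\left(\frac{KN}{6144\,m}\right)R^*.$$
Thus the loss of order $K/m$ in (4) is unavoidable.

Let $Q^*(\rho)$ be the infimum of the budgets $q$ such that every choice of weights and of $\mathcal A,\mathcal B$ admits a $\rho$-competitive test with cost at most $q$ on all model families.

**Theorem 3.** For all $M,K\ge2$, $\rho\ge2$, and $N\ge96\log(\rho M)$,
$$10^{-4}\,\frac{MKN^2}{\log(\rho M)}\;\le\;Q^*(\rho)\;\le\;520\,\frac{MKN^2}{\log(\rho M)}.$$

*Proof.* See Appendix C.2.

## 7. Conclusion

Hiding token probabilities makes attribution more expensive, but it does not reduce the attainable accuracy. Sampling recovers the optimal white-box error to within any fixed factor above one, and Theorem 3 gives the price for factors $\rho\ge2$.

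As in RDT, the auditor must know the prompt and be able to sample continuations of chosen prefixes, with the same decoding rule and a common tokenization. Our results are theoretical, and the constants are not optimized. We prove optimality of the query cost only for attribution. The optimal cost of resisting a growing number of adversarial edits remains open.

# Appendices

## A. Posterior sampling proofs

### A.1. Prerequisites

We use three elementary facts.

**(F1)** If $C\sim\mathrm{Poisson}(\theta)$ and $f\ge0$, then $\mathbb E[Cf(C-1)]=\theta\,\mathbb Ef(C)$ (see Chen 1975).

**(F2)** Let $G$ be the number of trials up to the $k$th success, where $k\ge2$ and the success probability is $p>0$. Then $\mathbb EG=k/p$ and $\mathbb E[(k-1)/(G-1)]=p$ (Haldane 1945). Hence $\mathbb E[1/G]\le p/(k-1)$. This inequality also holds for $p=0$, with $G=\infty$.

**(F3)** For $c\ge0$, summing over $y_N,y_{N-1},\dots,y_1$ in turn gives
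$$\sum_{y:\mu(y)>0}\ \prod_{n=1}^N\big(p^j(y_n\mid y_{<n})+c\big)\le(1+cK)^N\le e^{cKN}.$$

### A.2. Proof of Lemma 1

If $\widehat w_z(C)>0$, then $C-e_z$ is nonnegative and $D(C-e_z)\ge\widehat W(C)$. The probabilities (2) therefore sum to at most one. Applying (F1) to each coordinate in $I_z$ gives
$$\mathbb E\frac{\widehat w_z(C)}{D(C-e_z)}=a_z\prod_{i\in I_z}\frac{m_ip_i}{m_i}\cdot\mathbb E\frac1{D(C)}.\qquad\square$$

### A.3. Proof of Theorem 1, part (a)

We first reduce the expected number of attempts to a sum of normalizers. We then show that the models outside the shortlist contribute little to that sum. Write $\mathbb E_y$ for expectation over one attempt on the text $y$. Sums over $y$ are restricted to $\mu(y)>0$.

*Step 1. Exactness.* Different models own disjoint cells, so $\widehat W(c+e_j)\le\widehat W(c)+U_j(c)\le D(c)$. Apply Lemma 1 conditionally on the shortlist, and then average. One attempt returns $j$ with probability $w_j(y)\mathbb E_y[1/D]$, where $D$ is evaluated at the new counts. This proves exactness.

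By Jensen's inequality, an attempt succeeds with probability at least $\mu(y)/\mathbb E_yD$. The factor $\mu(y)$ cancels when we average over the text:
$$\mathbb E[\text{attempts}]\le\sum_y\mathbb E_yD.\tag{5}$$

*Step 2. The plug-in term and the shortlist.* Let $\mathcal S$ be the shortlist. Then
$$D\le\widehat W+\sum_{j\in\mathcal S}U_j+\max_{j\notin\mathcal S}U_j,$$
where an empty maximum is zero. Since $\mathbb E_y\widehat W=\mu(y)$, the first term contributes $1$ to (5). At rate $m$,
$$\mathbb E_yU_j=\pi_j\prod_n\big(p^j(y_n\mid y_{<n})+1/m\big).$$
By (F3), the second term contributes at most $\sum_j\pi_je^{KN/m_1}=e$.

*Step 3. The other models.* Let $U_j^0$ be the value computed in the algorithm's first step. Let $U_j'$ be an independent copy, coupled to equal the new $U_j$ when $j\notin\mathcal S$. Every $j\notin\mathcal S$ has $U_j^0\le r^{-1}\sum_hU_h^0$. Hence
$$\Big(\max_{j\notin\mathcal S}U_j\Big)^2\le\sum_{j\notin\mathcal S}(U_j')^2\le\frac1r\Big(\sum_hU_h^0\Big)\Big(\sum_j\frac{(U_j')^2}{U_j^0}\Big).\tag{6}$$

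For independent $C,C'\sim\mathrm{Poisson}(\theta)$, we have $\mathbb E(C'+1)^2=\theta^2+3\theta+1$ and $\mathbb E[1/(C+1)]\le\min\{1,1/\theta\}$. Thus $\mathbb E[(C'+1)^2/(C+1)]\le\theta+4$, and
$$\mathbb E_y\frac{(U_j')^2}{U_j^0}\le\pi_j\prod_n\big(p^j(y_n\mid y_{<n})+4/m_0\big).$$

Put $s=KN/m_0=(\log M)/10$. Take square roots in (6) and apply Cauchy–Schwarz to the measure $\sum_y\mathbb E_y$. By (F3),
$$\sum_y\mathbb E_y\max_{j\notin\mathcal S}U_j\le r^{-1/2}\big(e^{s}e^{4s}\big)^{1/2}=r^{-1/2}M^{1/4}\le1.$$

*Step 4. Cost.* The expected number of attempts is at most $2+e$. Since $r\le2\sqrt M\le2M/\log M$, the expected number of queries in one attempt is at most
$$2MNm_0+rNm_1\le22\,MKN^2/\log M$$
for every text. Attempts are i.i.d. given the text. Wald's identity and $22(2+e)<104$ complete the proof. $\square$

### A.4. Proof of Theorem 1, part (b)

We first bound the output probabilities. We then compare the race with a hypothetical allocation of queries that knows the true author. Lemma 2 shows that the race does at least as well as any such allocation, and Lemma 3 constructs a cheap one.

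Given the text, generate an infinite sequence of answers for each cell. Let $G_{jn}$ be the position of the $k$th hit, and put $S_j=\pi_j^{-1}\prod_nG_{jn}$. At all times $s_j\le S_j$, with equality once $j$ is complete.

*Output probabilities.* The stopping rule implies that the returned model $j$ satisfies $S_j\le\lambda S_h$ for every $h$. Let $h$ maximize $w_h(y)$, so that $w_h(y)\ge\mu(y)/M$. For $j\ne h$, Markov's inequality and (F2) give
$$\mathbb P(S_j\le\lambda S_h)\le\lambda\,\mathbb ES_h\,\mathbb E[1/S_j]\le\lambda\Big(\frac k{k-1}\Big)^N\frac{w_j(y)}{w_h(y)}\le M\lambda^2\frac{w_j(y)}{\mu(y)}.$$
For $j=h$ the last expression is at least one, so the bound holds trivially.

*Cost.* From now on, let $h$ be the true author. Fix $j\ne h$ and write
$$G_n=G_{hn},\qquad H_n=G_{jn},\qquad\ell_n=G_n/H_n,\qquad a=\frac{\pi_j}{\lambda\pi_h}.$$
Each $G_n$ is almost surely finite, while $H_n$ may be infinite. Let $\tau_j$ be the least number of advances of model $j$ after which it is complete or $s_j\ge S_h/\lambda$. The second condition is equivalent to $\prod_nt_{jn}\ge a\prod_nG_n$.

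**Lemma 2.** Let $x$ be an integer vector with $0\le x_n\le H_n$. If $x=H$ or $\prod_nx_n\ge a\prod_nG_n$, then $\tau_j\le\sum_nx_n$.

*Proof.* The case $x=H$ is immediate. Otherwise, let $t$ be the vector of query counts of model $j$ after $\sum_nx_n$ advances. The advancing rule ensures that $t_{n'}\le t_n+1$ for every $n'$ whenever cell $n$ is open.

If $x\ne t$, choose $n,n'$ with $x_n>t_n$ and $x_{n'}<t_{n'}$. Cell $n$ is open, so
$$x_n\ge t_n+1\ge t_{n'}\ge x_{n'}+1.$$
Moving one unit from $x_n$ to $x_{n'}$ does not decrease the product. It preserves the constraints and brings $x$ closer to $t$. Repeating this step gives $\prod_nt_n\ge\prod_nx_n$. $\square$

**Lemma 3.** Put $F_n=\prod_{i\ne n}\max\{\ell_i,1/4\}$. Then
$$\tau_j\le\sum_{n=1}^NG_n\Big(5+2\sqrt{aF_n}+a\prod_{i\ne n}\ell_i\Big).$$

*Proof.* Put $F=\prod_i\max\{\ell_i,1/4\}$ and $\kappa=4\max\{1,\sqrt{aF}\}$. Call $n$ *slow* if $\ell_n<1/\kappa$. For every $n$,
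$$\min\{H_n,\kappa G_n\}\le G_n\max\{4,2\sqrt{aF_n}\}.\tag{7}$$
Indeed, if $\ell_n\ge1/4$ then $H_n\le4G_n$, and otherwise $F=F_n/4$. We choose a real vector $x$ in three cases.

- If no index is slow, take $x=H$.
- If exactly one index $n$ is slow, take $x_i=H_i$ for $i\ne n$, and $x_n=\min\{H_n,\,aG_n\prod_{i\ne n}\ell_i\}$. Then either $x=H$ or $\prod_ix_i=a\prod_iG_i$.
- If at least two indices are slow, take $x_n=\min\{H_n,\kappa G_n\}$ for all $n$. Compared with $F$, each slow index contributes a factor $4/\kappa$ to the following product, and every other index contributes at most $1$:
$$\prod_n\frac{G_n}{x_n}=\prod_n\max\{\ell_n,1/\kappa\}\le(4/\kappa)^2F\le1/a.$$

Every coordinate equals the left side of (7), except the slow coordinate in the second case, which is at most $aG_n\prod_{i\ne n}\ell_i$. Rounding up preserves $x_n\le H_n$ and adds at most $1\le G_n$ to each coordinate. Lemma 2 now gives the claim. $\square$

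To take expectations, reveal the triples $(Y_n,G_n,H_n)$ in order, with $Y\sim P^h$. By (F2), conditionally on the earlier triples,
$$\mathbb EG_n\le kK,\qquad\mathbb E\ell_n\le\sum_{x:\,p^h(x)>0}p^h(x)\,\frac k{p^h(x)}\,\frac{p^j(x)}{k-1}\le1+\frac1{k-1}.$$
Here the probabilities are taken at the prefix $Y_{<n}$. Also $\sqrt{\max\{\ell,1/4\}}\le(1+\ell)/2$ for all $\ell\ge0$. Iterated conditioning gives
$$\mathbb E\Big[G_n\prod_{i\ne n}\ell_i\Big]\le kK\lambda,\qquad\mathbb E\big[G_n\sqrt{F_n}\big]\le kK\sqrt\lambda.$$
Since $a\lambda=\pi_j/\pi_h$ and $2\sqrt x\le1+x$, Lemma 3 yields
$$\mathbb E[\tau_j\mid J=h]\le kKN\,(6+2\pi_j/\pi_h).$$

The cyclic advances complete model $h$ within $M\sum_nG_n$ iterations. After that, $b\le S_h$, so model $j$ can be advanced as a contender at most $\tau_j$ more times. Each iteration makes at most two queries. Therefore
$$Q\le2kKN\Big(M+\sum_h\pi_h\sum_{j\ne h}(6+2\pi_j/\pi_h)\Big)\le18\,kKMN.$$
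In particular, the race terminates almost surely whenever $\mu(y)>0$. $\square$

## B. Statistical test proofs

### B.1. Proof of Proposition 1

Part (a) uses the standard calculations for nearest-neighbor rules (Devroye, Györfi, and Lugosi 1996, Chapter 5). One posterior draw has risk
$$\sum_y\frac{2w_{\mathcal A}(y)w_{\mathcal B}(y)}{\mu(y)}\le2R^*.\tag{8}$$

For the majority vote, fix $y$. Let $q\le1/2$ be the smaller posterior probability of the two sets, and put $x=1-2q$. By Chernoff's bound, the vote selects the less likely set with probability
$$f\le(4q(1-q))^{n/2}\le4q\,e^{-x^2(n-2)/2}.$$
The conditional risk is $q+xf$. Since $xe^{-x^2(n-2)/2}\le1/\sqrt{e(n-2)}$, this is at most $q(1+3/\sqrt{n-2})$. Averaging over $y$ proves (a).

For (b), Theorem 1(b) bounds the risk by $Me^{2N/(k-1)}$ times the left side of (8). To obtain (4), take $k=\lfloor m/(18K)\rfloor\ge2$. Then $m/(18K)<k+1\le3(k-1)$, so $2/(k-1)\le108K/m$. $\square$

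### B.2. Proof of Proposition 2

Use Lemma 1 with two explanations. The first has coefficient $1$ and the $N$ cells of model $A$. The second has coefficient $tv(y)$ and no cells. Take all rates equal to $KN$ and $D(c)=\widehat W(c+\mathbf1)$, where $\mathbf1$ is the all-ones vector. Repeat until a round succeeds, and name $A$ if it returns the first explanation. This happens with probability $P^A(y)/(P^A(y)+tv(y))$.

*Errors.* Put $\Delta=\sum_y\min\{P^A(y),tv(y)\}\le1$. Both $t\alpha$ and $\beta$ are at most
$$\sum_y\frac{tv(y)P^A(y)}{P^A(y)+tv(y)}\le\Delta.$$
It remains to show $\Delta\le2(t\alpha'+\beta')$ for every white-box test. This is immediate if $\alpha'\ge1/2$.

Otherwise, let $S$ be the set of texts that this test attributes to $A$ with probability at least $1/2$. Since $\sum_yv(y)\ge1$, some null source gives $S$ probability $\min\{1,v(S)\}$. That probability is at most $2\alpha'<1$, so $v(S)\le2\alpha'$. Also $P^A(S^c)\le2\beta'$. The claim follows from $\Delta\le tv(S)+P^A(S^c)$.

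*Cost.* Put $\widetilde P(y)=\prod_n\big(p^A(y_n\mid y_{<n})+1/(KN)\big)$. Then $\widetilde P\ge P^A$ and $\sum_y\widetilde P(y)=(1+1/N)^N\le e$. By (3) and Jensen's inequality, the expected number of rounds on $y$ is at most
$$\frac{\widetilde P(y)+tv(y)}{P^A(y)+tv(y)}\le\min\Big\{\frac{\widetilde P(y)}{P^A(y)},\ 1+\frac{\widetilde P(y)}{tv(y)}\Big\}.$$
Its mean is at most $e$ under $A$ and at most $1+e$ under every null source. Each round makes $KN^2$ queries in expectation. $\square$

### B.3. Proofs of Proposition 3 and Corollary 1

Given $y$, let the explanations be the executions that output $y$. A cell is a pair consisting of a site and a token. For an execution $z$, let $I_z$ record its sites and their answers, and let $a_z$ be the product of the probabilities of its internal choices. An execution uses each site at most once, so its probability is $w_z$.

At every site used by an explanation, make an independent $\mathrm{Poisson}(KL)$ number of queries. By Poisson splitting, the cell counts are independent Poisson variables. Apply Lemma 1 with $D(c)=\widehat W(c+\mathbf1)$ and repeat until success. The result has exactly the required conditional distribution.

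As in (5), the expected number of rounds is at most
$$\sum_{\text{all executions }z}a_z\prod_{i\in I_z}\Big(p_i+\frac1{KL}\Big)\le(1+1/L)^L\le e.$$
To see the first inequality, sum over the execution tree from its leaves. The outgoing weights total $1$ at an internal choice and $1+1/L$ at a query, and each path contains at most $L$ queries. One round makes at most $TKL$ queries in expectation. The statement about binary questions follows as in (8). This proves Proposition 3.

For the corollary, use the process that draws $J\sim\pi$, generates a text from $P^J$, and applies a uniformly random map from $\mathcal E$. It has $L=N$ and $T\le V'MN$. The uniform editor is one of the adversaries, so its optimal white-box risk is at most $R^*_{\rm adv}$. Under any adversary, each pair of an author and an edited text has at most $V$ times its probability under the uniform editor. The risk and the cost therefore increase by a factor of at most $V$. $\square$

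## C. Lower bound proofs

### C.1. Proof of Theorem 2

We construct models for which one text token carries information of order $\gamma^2$ when the probabilities are known. When they are unknown, the text alone carries no information, and one query carries only $O(\gamma^4/K)$.

*Step 1. The models.* Put $d=\lfloor K/2\rfloor$. Label $2d$ tokens as $(i,\sigma)$, with $i\in\{1,\dots,d\}$ and $\sigma=\pm1$. Model 1 is uniform on these tokens at every prefix. For $j\ge2$, set
$$p^j\big((i,\sigma)\mid u\big)=\frac{1+\gamma\sigma\xi_{j,u,i}}{2d},$$
where the $\xi_{j,u,i}$ are independent uniform signs. The collection consists of all choices of these signs.

At every prefix,
$$\sum_x\sqrt{p^1(x\mid u)\,p^j(x\mid u)}=\tfrac12\big(\sqrt{1+\gamma}+\sqrt{1-\gamma}\big)\le e^{-\gamma^2/8}.$$
Using $\min\{a,b\}\le\sqrt{ab}$ and subadditivity of the square root, we obtain
$$R^*\le\sum_{j\ge2}\sqrt{\pi_1\pi_j}\sum_y\sqrt{P^1(y)P^j(y)}\le\tfrac12\sqrt M\,e^{-N\gamma^2/8}.$$

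*Step 2. The information in one query.* We may assume $\bar Q<\infty$. Let $\mathbb P_j$ be the law of the test's transcript when $J=j$, averaged over the signs. The transcript includes the text and the test's internal randomness. Under every $\mathbb P_j$, the text is uniform.

Fix the text, with $y_n=(i_n,\sigma_n)$, and fix $j\ge2$. Given the text, the signs are independent under both $\mathbb P_1$ and $\mathbb P_j$. Under $\mathbb P_1$ they are all uniform. Under $\mathbb P_j$, the $N$ distinct variables $\zeta_n=\sigma_n\xi_{j,y_{<n},i_n}$ have mean $\gamma$, and all other signs are uniform.

The likelihood of an answer depends on only one sign, so the signs remain independent as answers arrive. The index $i$ of every answer is uniform under both laws. Given that index, the two laws of the answer can differ only if the query is $(j,y_{<n})$ and $i=i_n$.

Put $g=\operatorname{artanh}\gamma\le1.1\gamma$. Given the past, the means of $\zeta_n$ under the two laws are $\tanh x$ and $\tanh(x+g)$, where $2x$ is the log-likelihood ratio for $\zeta_n$ from earlier answers. The means $a,b$ of the answer's sign therefore satisfy $|a-b|\le\gamma g$ and $|b|\le\gamma$. The KL divergence between these two sign distributions is at most their chi-square divergence, which is
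$$\frac{(a-b)^2}{1-b^2}\le\frac{\gamma^2g^2}{1-\gamma^2}\le2\gamma^4.$$

Let $Q_j$ count the queries to model $j$. The event $i=i_n$ has probability $1/d$, so the chain rule gives
$$D_{\rm KL}(\mathbb P_1\|\mathbb P_j)\le2\gamma^4\,\mathbb E_1Q_j/d.\tag{9}$$
It applies at the stopping time because the log-likelihood increments are bounded and the expected number of queries is finite.

*Step 3. The risk.* Let $E$ be the event that the test names $\mathcal A$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2) states that
$$\mathbb P_1(E)+\mathbb P_j(E^c)\ge\tfrac12\exp\big(-D_{\rm KL}(\mathbb P_1\|\mathbb P_j)\big).$$
The average of the left side over $j\ge2$ is $2\bar R$. Since $\pi_1=1/2$, we have $\sum_j\mathbb E_1Q_j\le2\bar Q$. Jensen's inequality, (9), and $d(M-1)\ge KM/6$ give
$$2\bar R\ge\tfrac12\exp\Big(-\frac{4\gamma^4\bar Q}{d(M-1)}\Big)\ge\tfrac12\exp\Big(-\frac{24\gamma^4\bar Q}{MK}\Big).\qquad\square$$

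### C.2. Proof of Theorem 3

Put $\Lambda=\log(\rho M)$.

*Lower bound.* Apply Theorem 2 with $\gamma^2=24\Lambda/N\le1/4$. A $\rho$-competitive test has $\bar R\le\frac12\rho\sqrt M\,e^{-3\Lambda}$. Since $\rho M\ge4$,
$$\frac{24\gamma^4\bar Q}{MK}\ge3\Lambda-\log\big(2\rho\sqrt M\big)\ge\tfrac32\Lambda.$$
Hence $\bar Q\ge MKN^2/(9216\Lambda)$, and some family has at least this cost.

*Upper bound.* If $\rho<4M^2$, use Algorithm 1, which is 2-competitive. Here $\Lambda\le5\log M$, so its cost is at most $520\,MKN^2/\Lambda$.

If $\rho\ge4M^2$, use Algorithm 2 with $k=1+\lceil4N/\log\rho\rceil$. Both $2M$ and $e^{2N/(k-1)}$ are at most $\sqrt\rho$, so Proposition 1(b) shows that the test is $\rho$-competitive. Finally, $k\le6N/\log\rho$ and $\Lambda\le\frac32\log\rho$. Its cost is therefore at most $162\,MKN^2/\Lambda$. $\square$
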